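# How Many Correlated Pairs Can Be Discovered in a Sparse Normal Population?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations of a centered $p$-dimensional normal population with unit variances, where $p\to\infty$ and $\log p=o(n)$. Each variable is correlated with a bounded number of others, the correlations are $O(\sqrt{(\log p)/n})$, and the variables are labelled in an unknown order. We give an explicit exponent $\theta$ for the number of correlated pairs that can be reported with vanishing false discovery rate. If $\theta>0$, one rule finds $p^{\theta-o(1)}$ such pairs without knowing the correlation matrix. Under a density condition on large connected sets of variables, no rule has a larger exponent, and if $\theta<0$ no rule can name even one correlated pair. For the $m$-dependent population with common correlation $\lambda\sqrt{(\log p)/n}$, no density condition is needed. There the value $\lambda=2-\sqrt2$, at which the largest sample covariance changes its behavior, is the discovery threshold for all methods when $m\le2$. For $m\ge3$ the threshold is strictly smaller, and for $m\ge2$ the exponent has infinitely many phase transitions.

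*Key words and phrases.* Sample covariance matrices, largest entries, $m$-dependence, false discovery rate, phase transition.

## 1. Introduction and Main Results

Large entries of a sample covariance matrix are used to decide which variables are dependent. In high dimension many of them are spurious, and extreme value theory tells us when the genuine ones prevail. It does not tell us whether the dependent pairs are lost when the spurious entries prevail, or whether another statistic could still find them.

Our starting point is the work of Zhang, Zhang and Bai (2024). Let $(X_{k,i})_{n\times p}$ have independent $N_p(\mathbf 0,R)$ rows, where $R=(r_{ij})$ is a correlation matrix, and put
$$J_n=\max_{i<j}\frac1n\sum_{k=1}^nX_{k,i}X_{k,j}.$$
Following Jiang (2004), Cai and Jiang (2011) and Fan and Jiang (2019), they studied $J_n$ in the case $m=1$ of the $m$-dependent model
$$r_{ij}=\rho_n\mathbf 1\{|i-j|\le m\}\quad(i\ne j),\qquad \rho_n\sqrt{n/\log p}\to\lambda. \tag{1.1}$$

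**Lemma 1.1** (from Theorems 1.5 and 1.8 of Zhang et al., 2024). *Let $m=1$, $\sup_n|\rho_n|<1/2$, $p\to\infty$ and $\log p=o(n^{1/3})$. If $\lambda<2-\sqrt2$, then $J_n$ has the same normalization and Gumbel limit as the maximum over $|i-j|>1$. If $\lambda>2-\sqrt2$, it has those of the maximum over $|i-j|=1$.*

Jiang and Pham (2023) found the same constant for autoregressive populations, and Heiny et al. (2026) give further limit laws under equicorrelation. Zhang et al. suggest in their Remark 1.14 that wider bands may produce several transitions for $J_n$. We ask the corresponding question for the best possible use of the data, for general sparse populations.

**Assumption 1.2.** $p=p_n\to\infty$ and $\varepsilon:=\sqrt{(\log p)/n}\to0$.

**Assumption 1.3.** $R=I+\varepsilon M$. For a fixed $\Delta\ge1$, each row of $M$ has at most $\Delta$ nonzero entries, all bounded by $\Delta$ in absolute value.

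Let $\mathcal E$ be the set of pairs $\{i,j\}$ with $M_{ij}\ne0$. Connectedness always refers to the graph with edge set $\mathcal E$. For a set $B$ of variables, put $s(B)=\frac12\sum_{\{i,j\}\subset B}M_{ij}^2$. The next condition is used only for the impossibility result.

**Assumption 1.4.** There are $s_*\in(0,1)$ and $k_0$ such that, for large $n$, every connected $B$ with $|B|\ge k_0$ satisfies $s(B)\le s_*|B|$.

The columns of the data are relabelled by an unobserved uniform permutation $\pi_*$, so the correlated pairs form the set $\mathcal E_*=\pi_*\mathcal E$. A *rule* reports a set $\hat{\mathcal E}$ of pairs. It may be randomized and may depend on $R$. Relabelling has no effect on rules that treat the variables symmetrically, such as reporting the largest entries. The false discovery rate is
$$\mathrm{FDR}=\mathbb E\,\frac{|\hat{\mathcal E}\setminus\mathcal E_*|}{|\hat{\mathcal E}|\vee1}.$$

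A *pattern* on $k$ points is a vector $\sigma=(\sigma_{ab})_{1\le a<b\le k}$. We write $|\sigma|$ for its Euclidean norm and $s(\sigma)=|\sigma|^2/2$. A tuple $u$ of $k$ distinct indices has the pattern $M_u=(M_{u_au_b})_{a<b}$. Let $N(\sigma,\delta)$ count the connected $k$-tuples with $|M_u-\sigma|<\delta$, and set
$$\gamma(\sigma)=\lim_{\delta\downarrow0}\liminf_{n\to\infty}\log_pN(\sigma,\delta)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\log_pN(\sigma,\delta). \tag{1.2}$$
We assume throughout that the two limits agree. This always holds along a subsequence, by a diagonal argument over rational balls. Note that $\gamma(\sigma)\in\{-\infty\}\cup[0,1]$. With $\sup\emptyset=-\infty$, define
$$\theta=\sup_{k\ge2}\ \sup_{\sigma\ne0,\ \gamma(\sigma)\ge0}\left\{\gamma(\sigma)-\frac{\big(k-\gamma(\sigma)-s(\sigma)\big)_+^2}{4s(\sigma)}\right\}. \tag{1.3}$$

**Theorem 1.5.** *Under Assumption 1.2 there is a rule, symmetric in the variables and depending only on the sequence $(p_n)$, with the following property. For every population satisfying Assumption 1.3, $\mathrm{FDR}\to0$ and*
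$$\mathbb P\big(|\hat{\mathcal E}\cap\mathcal E_*|\ge p^t\big)\to1\qquad\text{whenever }0<t<\theta.$$

**Theorem 1.6.** *Under Assumptions 1.2–1.4, for every rule and every $t>\theta$,*
$$\mathbb E\,\frac{|\hat{\mathcal E}\cap\mathcal E_*|}{|\hat{\mathcal E}|\vee p^t}\to0. \tag{1.4}$$
*If $\theta=1$, Assumption 1.4 is not needed.*

**Corollary 1.7.** *Suppose Assumptions 1.2–1.4 hold. For $t>\theta$, every rule satisfies $\mathbb P(|\hat{\mathcal E}|\ge p^t)\le\mathrm{FDR}+o(1)$. If $\theta>0$, one can name a pair that is correlated with probability tending to one. If $\theta<0$, any pair named from the data is uncorrelated with probability tending to one.*

For the model (1.1), put $e_k=\sum_{j=1}^{k-1}\min(j,m)$ and
$$\theta_m(\lambda)=1-\inf_{k\ge2}\frac{(k-1-\lambda^2e_k/2)_+^2}{2\lambda^2e_k},\qquad \lambda_m=\min_{k\ge2}(\sqrt k-1)\sqrt{2/e_k}.$$

**Theorem 1.8.** *Under Assumption 1.2, consider (1.1) with fixed $m\ge1$ and $\lambda\in(0,\infty)$. The conclusions of Theorems 1.5 and 1.6 and Corollary 1.7 hold with $\theta=\theta_m(\lambda)$. This exponent is negative for $\lambda<\lambda_m$, positive for $\lambda>\lambda_m$, and equal to $1$ for $\lambda\ge\sqrt{2/m}$. Moreover:*

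*(i) $\lambda_1=\lambda_2=2-\sqrt2$, and $\lambda_m<2-\sqrt2$ for $m\ge3$. For odd $m\ge3$,*
$$\lambda_m=\sqrt{\frac{2(m-1)}{m(m+1)}}.$$

*(ii) For $m\ge2$, the function $\theta_m$ has infinitely many points of nondifferentiability, which accumulate at $\sqrt{2/m}$.*

*(iii) For every $m$, the rules that report all sample covariances above a possibly data-dependent threshold have exponent $\theta_1(\lambda)=1-(1-\lambda^2/2)_+^2/(2\lambda^2)$. That is, they satisfy (1.4) for $t>\theta_1(\lambda)$, and for $0<t<\theta_1(\lambda)$ one of them has $\mathrm{FDR}\to0$ and finds $p^t$ correlated pairs with probability tending to one.*

Thus the transition in Lemma 1.1 is a limit on all methods, while for wider bands the largest entries lose information. For example, if $m=6$ and $1/\sqrt3\le\lambda<2-\sqrt2$, the pair attaining $J_n$ is spurious with probability tending to one, yet $p^{1-o(1)}$ correlated pairs can be found.

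*Remark 1.9.* Thresholding of sample correlations was analyzed by Hero and Rajaratnam (2011), and with FDR control by Cai and Liu (2016). The term $k=2$ in (1.3) is the familiar calculation for rare and weak normal means; see Donoho and Jin (2004) and Jin and Ke (2014). Rebafka et al. (2019) use a latent block structure to gain power in testing edges.

*Remark 1.10.* The closest impossibility results concern graphs planted among independent edge weights. Ding et al. (2019) found the threshold for almost exact recovery of a hidden band, which corresponds to $\lambda=\sqrt{2/m}$. Hou and Liu (2026) proved that, for Gaussian weights and uniformly sparse families of graphs, no positive fraction of edges can be recovered below the analogous threshold. Lee et al. (2025) determined the limiting mean squared error for weakly dense planted subgraphs. These results concern fractions of the edge set. Theorem 1.6 resolves the phase in which that fraction is zero, down to a single pair.

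*Remark 1.11.* Theorem 1.6 requires control of the posterior probabilities of all pairs at once, including the most exceptional ones. We obtain it by exchanging a few columns with typical columns. Comparing extreme and typical weights by exchanges is an idea of Johansson et al. (2008). Lemma 3.2 is a form of Talagrand's argument for lower tails of free energies (Talagrand, 2003). The rule in Theorem 1.5 compares two neighboring counts, in the spirit of Tweedie's formula (Efron, 2011) and of Barber and Candès (2015).

*Remark 1.12.* Theorem 1.6 fails if $s_*$ is allowed to exceed $1$; see Example 4.3. We do not decide whether a single pair can be found when $\theta=0$. The rule in Theorem 1.5 is an asymptotic construction, and we make no claim about its performance in small samples.

## 2. Proof of Main Results

### 2.1. Some Notation

Put $L=\log p$. We write "whp" for "with probability tending to one". Unless stated otherwise, constants $C$ depend only on $\Delta$, and inequalities are asserted for large $n$.

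Let $X$ be the relabelled data matrix, with columns $x_1,\dots,x_p$, and put $Z=(X'X/n-I)/\varepsilon$. For a permutation $\pi$ and a matrix $A$, define $A^\pi$ by $A^\pi_{\pi(i)\pi(j)}=A_{ij}$. Let $\mathbb P_\pi$ be the law of $X$ given $\pi_*=\pi$, and let $\Lambda_\pi$ be its density with respect to the standard Gaussian law. The posterior distribution of $\pi_*$ is
$$\mu(\pi)=\frac{\Lambda_\pi}{p!\,\Lambda},\qquad \Lambda=\frac1{p!}\sum_\pi\Lambda_\pi.$$

For $F\subset\mathcal E$ and an injection $u$ defined on its endpoints, put
$$s(F)=\frac12\sum_{\{i,j\}\in F}M_{ij}^2,\qquad \ell(F,u)=\sum_{\{i,j\}\in F}M_{ij}Z_{u(i)u(j)}-s(F).$$
We write $\ell(B,u)$ when $F$ consists of all edges inside $B$. Section 3.1 shows that, if $F$ touches at most $k$ vertices, then for fixed $\beta$
$$\mathbb E_\pi\,p^{\beta\ell(F,\pi)}=p^{\beta(1+\beta)s(F)+O(\varepsilon k)}. \tag{2.1}$$
For injections $u:B\to\{1,\dots,p\}$, set
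$$W(B,u)=\mu(\pi|_B=u)\,p^{-\ell(B,u)},\qquad Y_B=\sum_uW(B,u).$$
Call $(B,u)$ *$\eta$-closed* if $\mu(\pi(j)=a\mid\pi|_B=u)\le\eta$ for every label $a$ and every $j\notin B$ adjacent to $B$.

For a pattern $z$ on $k\ge2$ points, let
$$V(z,\delta)=\big\{\{u_1,u_2\}:\ u\text{ is a tuple of $k$ distinct labels with }|Z_u-z|\le\delta\big\}.$$
Let $z^h$ be $z$ with $z_{12}$ replaced by $z_{12}+h$, and put $w(z,h)=hz_{12}+h^2/2$. A *template* is a rational triple $(z,h,\delta)$ with $0<|h|\le1$ and $\delta>0$, such that $z_{12}+h$ is more than $4\delta$ away from every other coordinate of $z^h$. The template is *accepted* if
$$|V(z,\delta)|\ge p^{w(z,h)+2\delta}\big(1+|V(z^h,3\delta)|\big). \tag{2.2}$$

### 2.2. Auxiliary Results

Assumptions 1.2 and 1.3 are in force from now on.

**Proposition 2.1.** *For each template, uniformly over populations with a given $\Delta$,*
$$\mathbb E\left[\frac{|V(z,\delta)\setminus\mathcal E_*|}{|V(z,\delta)|\vee1}\,\mathbf 1\{\text{the template is accepted}\}\right]\to0.$$

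**Proposition 2.2.** *If $0<t<\theta$, there is a template which whp is accepted and satisfies $|V(z,\delta)|\ge p^t$.*

**Proposition 2.3.** *Suppose Assumption 1.4 holds and $\theta<1$. For every $\delta>0$ there is $\eta\in(0,1)$ such that the following holds whp. Whenever $B$ is connected, $k=|B|$, $(B,u)$ is $\eta$-closed and $\mu(\pi|_B=u)\ge p^{-2}\eta^k$, we have*
$$\mu(\pi|_B=u)\le Y_B\,p^{\ell(B,u)-(1-\delta)k}.$$

### 2.3. Proof of Theorem 1.5

Enumerate the templates. Let $b_{n,j}$ be the supremum, over populations with $\Delta=j$, of the sum of the expectations in Proposition 2.1 for the first $j$ templates. Since $b_{n,j}\to0$ for each $j$, there is a sequence $j_n\to\infty$ with $b_{n,j_n}\to0$.

Report the union of the sets $V(z,\delta)$ over the accepted templates among the first $j_n$. The proportion of false pairs in a union is at most the sum of their proportions in its parts. Hence $\mathrm{FDR}\le b_{n,j_n}$ once $j_n\ge\Delta$. Proposition 2.2, applied with an exponent in $(t,\theta)$, gives the remaining assertion. □

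### 2.4. Proof of Theorem 1.6 and Corollary 1.7

If $\theta=1$, then (1.4) follows from $|\mathcal E|\le\Delta p$. Assume $\theta<1$ and fix $t>\theta$. In this proof constants may depend on all fixed parameters, $B$ ranges over connected sets with at least two elements, and $k=|B|$.

*Step 1. Few sets have a large likelihood.* We construct numbers $g(B)$ and $\delta>0$ such that
$$\sum_{|B|=k}p^{-g(B)}\le C^k \tag{2.3}$$
and, for every fixed $A$,
$$\sum_BA^k\,\mathbb P\big(\ell(B,\pi_*)>(1-2\delta)k-g(B)\big)=o(p^t). \tag{2.4}$$
By (2.1), for $\beta\ge0$,
$$\mathbb P(\ell(B,\pi_*)>x)\le p^{-\beta(x-s(B))+\beta^2s(B)+O(\varepsilon k)}. \tag{2.5}$$

Put $\beta_0=(1-s_*)/2$ and choose $k_1\ge k_0$ with $2-\beta_0^2k_1/4<t$. For $k>k_1$ set $g(B)=1$. There are at most $p\Delta^{2k}$ connected sets of size $k$, which gives (2.3). If $\delta\le\beta_0/4$, then (2.5) with $\beta=\beta_0$ bounds the contribution of these sets to (2.4) by
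$$\sum_{k>k_1}(A\Delta^2)^kp^{2-\beta_0^2k/2+O(\varepsilon k)}=o(p^t).$$

Now let $2\le k\le k_1$, and let $\sigma$ be a pattern with $\gamma(\sigma)\ge0$. There is $\beta\ge0$ with
$$\gamma(\sigma)-\beta\big(k-\gamma(\sigma)-s(\sigma)\big)+\beta^2s(\sigma)<t.$$
For $\sigma\ne0$ this follows from (1.3), and for $\sigma=0$ any large $\beta$ works. Choose $g>\gamma(\sigma)$ and an open ball $D$ around $\sigma$ so that at most $p^g$ connected tuples have their pattern in $D$, and
$$\sup_{\sigma'\in D}\big\{g-\beta(k-g-s(\sigma'))+\beta^2s(\sigma')\big\}<t. \tag{2.6}$$
If $\gamma(\sigma)=-\infty$, choose a ball that eventually contains the pattern of no connected tuple.

Finitely many of these balls cover all patterns with entries in $[-\Delta,\Delta]$. Assign each $B$, listed in increasing order, to a ball containing its pattern, and let $g(B)$ be the corresponding $g$. Then (2.3) holds. Take $\delta$ so small that each inequality (2.6) survives the addition of $2\delta\beta k$ on the left. Then (2.5) gives (2.4).

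*Step 2. Posterior probabilities of pairs.* Take $\eta$ from Proposition 2.3 and work on the event described there. For a pair $e$ of labels,
$$\mu(e\in\pi\mathcal E)=\sum_{B_0\in\mathcal E}\ \sum_{u_0:B_0\to e\text{ bijective}}\mu(\pi|_{B_0}=u_0). \tag{2.7}$$
There are at most $\Delta p$ terms, so those smaller than $p^{-2}$ contribute at most $\Delta/p$.

For each other term, enlarge $(B_0,u_0)$ as follows. While some vertex adjacent to the current set has a label of conditional probability greater than $\eta$, add that vertex with that label. The process ends at a connected, $\eta$-closed $(B,u)$ with
$$p^{-2}\le\mu(\pi|_{B_0}=u_0)\le\eta^{-k}\mu(\pi|_B=u).$$
Call the term *light* if $\ell(B,u)\le(1-2\delta)k-g(B)$, and *heavy* otherwise.

For a fixed $e$, each $B$ arises from at most $\Delta k$ terms. By Proposition 2.3, the light terms of (2.7) sum to at most
$$\Xi=\sum_B\Delta k\,\eta^{-k}\,Y_B\,p^{-g(B)-\delta k},$$
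which does not depend on $e$. By (2.1), $\mathbb EY_B=\mathbb Ep^{-\ell(B,\pi_*)}=p^{O(\varepsilon k)}$. Hence (2.3) gives $\mathbb E\Xi\to0$.

Over all pairs $e$ together, each $(B,u)$ arises from at most $\Delta k$ terms, because $B_0$ determines $u_0=u|_{B_0}$ and $e$. So the heavy terms of all pairs sum to at most
$$\Gamma=\sum_B\Delta k\,\eta^{-k}\,\mu\big(\pi:\ell(B,\pi)>(1-2\delta)k-g(B)\big).$$
By (2.4), $\mathbb E\Gamma=o(p^t)$.

Consequently, whp,
$$\mathbb E\big[\,|\hat{\mathcal E}\cap\mathcal E_*|\ \big|\ X,\hat{\mathcal E}\big]\le(\Delta/p+\Xi)|\hat{\mathcal E}|+\Gamma.$$
The ratio in (1.4) is at most one, so its expectation is at most $o(1)+\mathbb E\Xi+p^{-t}\mathbb E\Gamma\to0$. This proves the theorem.

On the event $|\hat{\mathcal E}|\ge p^t$, the ratio in (1.4) and the proportion of false pairs add up to one. This gives the first assertion of Corollary 1.7. For the second, draw a uniform pair from the output of Theorem 1.5. For the third, apply (1.4) to a singleton with $\theta<t<0$. □

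### 2.5. Proof of Theorem 1.8

Connected $k$-tuples have finitely many shapes up to translation, and each shape occurs $p-O(1)$ times. Thus (1.2) holds, and $\gamma=1$ on all limiting patterns. The $(j+1)$-th smallest point of a set has at most $\min(j,m)$ earlier neighbors. So $k$ points span at most $e_k$ edges, with equality for an interval. The expression in (1.3) is nondecreasing in $s$, and therefore $\theta=\theta_m(\lambda)$.

Put $a=(m+1)/2$, so that $e_k=m(k-a)$ for $k\ge m$. If $m\lambda^2\ge2$, letting $k\to\infty$ gives $\theta=1$. If $m\lambda^2<2$, Assumption 1.4 holds and the infimum defining $\theta_m$ is attained. Theorem 1.6 applies in both cases.

The $k$-th term of that infimum is less than one exactly when $\lambda^2>d_k:=2(\sqrt k-1)^2/e_k$, and greater than one when $\lambda^2<d_k$. Since $d_k$ tends to $2/m$ from below, its minimum exists and is less than $2/m$. The assertions about the sign follow.

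(i) We have $d_2=(2-\sqrt2)^2$. On $k\ge m\vee2$, differentiation shows that $d_k$ decreases up to $k=a^2$ and increases afterwards. This settles $m=1$. It also settles $m=2$, where $d_3=(8-4\sqrt3)/3>d_2$. For $m\ge3$ we have $d_4=1/3<d_2$, and
$$d_k=\frac{4(\sqrt k-1)}{k(\sqrt k+1)}$$
decreases on $3\le k\le m+1$. For odd $m\ge3$ the minimum is therefore at the integer $k=a^2$, where it equals $2(m-1)/(m(m+1))$.

(ii) For $y=\lambda^2\le2/m$,
$$\lambda\sqrt{1-\theta_m(\lambda)}=\inf_{k\ge2}\frac{k-1-ye_k/2}{\sqrt{2e_k}}.$$
This is an infimum of lines with distinct slopes, and only finitely many matter on each compact subset of $(0,2/m)$. It tends to zero as $y\uparrow2/m$. For $m\ge2$, each line is positive at $2/m$, since $e_k<m(k-1)$. Hence the minimizing line changes infinitely often near $2/m$.

(iii) The formula for $\theta_1$ follows from $e_k=k-1$. For $x\ge0$ put
$$a_1(x)=1-(x-\lambda)_+^2/2,\qquad a_0(x)=2-x^2/2.$$
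Let $N_1(x)$ and $N_0(x)$ count the correlated and uncorrelated pairs with $Z_{ab}\ge x$. By Section 3.1, $\mathbb EN_i(x)=p^{a_i(x)+o(1)}$.

If $a_i(x)>0$, then $N_i(x)/\mathbb EN_i(x)\to1$ in probability, by Chebyshev's inequality given $\pi_*$. Indeed, each summand of $N_1$ is independent of all but $O(1)$ others. In $N_0$ there are $O(p^3)$ dependent pairs of distinct summands, each with joint probability at most $p^{-x^2+o(1)}$ by Lemma 3.1.

The function $a_0-a_1$ is strictly decreasing, and its zero $x_*$ satisfies $a_1(x_*)=\theta_1(\lambda)$. A threshold slightly above $x_*$ proves the claim for $0<t<\theta_1(\lambda)$.

For $t>\theta_1(\lambda)$, choose $0<x_0<\min(x_*,2)$ with $a_1(x_0)<\max(t,0)$. This is possible because $a_1(2)<0$ when $x_*>2$. Markov's inequality for $N_1(x_0)$ handles all thresholds above $x_0$. On $[0,x_0]$, both $a_0$ and $a_0-a_1$ are bounded away from zero. Hence $N_1(x)/N_0(x')\to0$ in probability for consecutive points $x<x'$ of a fine finite grid. Also $|\mathcal E|/N_0(0)\to0$ in probability. By monotonicity, these bounds cover all remaining thresholds. □

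## 3. Proof of Auxiliary Results

### 3.1. Some Technical Tools

For symmetric matrices, let $\|U\|$ be the largest absolute row sum, which bounds the operator norm. Put $\langle U,V\rangle=\frac12\operatorname{tr}(UV)$.

**Lemma 3.1.** *If $U$ is symmetric, has at most $k$ nonzero rows and satisfies $\|U\|\le A$, then*
$$\log_p\mathbb E_\pi\,p^{\langle U,Z\rangle}=\langle U,M^\pi\rangle+\tfrac12\langle U,U\rangle+O(\varepsilon k),$$
*with a constant depending only on $A$ and $\Delta$.*

*Proof:* The expectation equals $e^{-n\varepsilon\operatorname{tr}U/2}\det(I-\varepsilon UR^\pi)^{-n/2}$. The matrix $UR^\pi$ has bounded norm and rank at most $k$. So the logarithm of the expectation is
$$\frac{n\varepsilon}2\operatorname{tr}\big(U(R^\pi-I)\big)+\frac{n\varepsilon^2}4\operatorname{tr}\big((UR^\pi)^2\big)+O(n\varepsilon^3k).$$
Now use $R^\pi=I+\varepsilon M^\pi$ and $n\varepsilon^2=L$. □

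Formula (2.1) is a special case. We record three more consequences.

First, Markov's inequality and a union bound show that
$$\mathcal G=\{\max_{a,b}|Z_{ab}|\le C_0\}$$
holds whp, uniformly over populations, for some $C_0$ depending only on $\Delta$.

Second, if $M_u^\pi\to\sigma$, the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives a large deviation principle for $Z_u$ with speed $L$ and rate $|z-\sigma|^2/2$. Passing to subsequences, we obtain for each fixed closed ball or half-space $D$, uniformly in $u$,
$$\mathbb P_\pi(Z_u\in D)=p^{-\operatorname{dist}(M_u^\pi,D)^2/2+o(1)}. \tag{3.1}$$

Third, let $K=(I-R^{-1})/\varepsilon$, so that $\|K-M\|=O(\varepsilon)$. Then
$$\Lambda_\pi=(\det R)^{-n/2}\exp\Big(\frac\varepsilon2\operatorname{tr}(K^\pi X'X)\Big)=p^{\langle K^\pi,Z\rangle-c_n}. \tag{3.2}$$
Lemma 3.1 for the standard Gaussian law gives $c_n=s(\mathcal E)+O(\varepsilon p)$. Hence
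$$\Lambda_\pi=p^{\ell(\mathcal E,\pi)+O(\varepsilon p)}\quad\text{on }\mathcal G. \tag{3.3}$$

**Lemma 3.2.** *Let $y$ be a standard Gaussian vector and $T$ an orthogonal map. Let $f$ be smooth, with $f+a|\cdot|^2$ convex for some $a\ge0$. For $b,r>0$,*
$$\mathbb P\big(|\nabla f(y)|\le b,\ f(Ty)<f(y)-br-ar^2\big)\le2e^{-r^2/8}.$$

*Proof:* Put $S=\{|\nabla f|\le b\}$ and $\alpha=e^{-r^2/8}$. We may assume $\mathbb P(S)>\alpha$. Choose $q$ so that $D=S\cap\{f\ge q\}$ has probability at least $\alpha$ and $S\cap\{f>q\}$ has probability at most $\alpha$. The Gaussian inequality
$$\mathbb P(D)\,\mathbb Ee^{\operatorname{dist}(y,D)^2/4}\le1$$
of Maurey (1991) shows that $\operatorname{dist}(Ty,D)<r$ except with probability at most $\alpha$. In that case, the tangent inequality at a nearby point of $D$ gives $f(Ty)\ge q-br-ar^2$. □

### 3.2. Proofs of Propositions 2.1 and 2.2

By symmetry we may take $\pi_*$ to be the identity.

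*Proof of Proposition 2.1.* Constants here may depend on the template. Write $w=w(z,h)$ and fix a pair $e=\{a,b\}\notin\mathcal E$. Let $\tilde X$ be obtained by replacing $x_a$ with $x_a+h\varepsilon x_b$. This map preserves Lebesgue measure and changes only row and column $a$ of $Z$. On $\mathcal G$, it changes $Z_{ab}=Z_{ba}$ by $h+O(\varepsilon)$ and every other entry by $O(\varepsilon)$.

Since $K_{ab}=O(\varepsilon)$, the quantity $\langle K,Z\rangle$ changes by $O(\varepsilon)$. Also
$$\tfrac12\big(|\tilde x_a|^2-|x_a|^2\big)=L\big(hZ_{ab}+h^2/2+O(\varepsilon)\big).$$
Suppose $\mathcal G$ holds and $e\in V(z,\delta)$. By (3.2), the Lebesgue density $\varphi$ of the data satisfies
$$\varphi(X)\le p^{w+\delta+O(\varepsilon)}\varphi(\tilde X).$$

Write $\tilde V$ for the sets computed from $\tilde X$. Then $e\in\tilde V(z^h,2\delta)$. A tuple witnessing any other member of this set cannot contain both $a$ and $b$. Otherwise $\tilde Z_{ab}$ would be within $2\delta$ of both $z_{12}+h$ and another coordinate of $z^h$. It follows that
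$$|\tilde V(z^h,2\delta)|\le1+|V(z^h,3\delta)|.$$
Changing variables gives
$$\mathbb E\,\frac{\mathbf 1_{\mathcal G}\mathbf 1\{e\in V(z,\delta)\}}{1+|V(z^h,3\delta)|}\le p^{w+\delta+O(\varepsilon)}\,\mathbb E\,\frac{\mathbf 1\{e\in V(z^h,2\delta)\}}{|V(z^h,2\delta)|\vee1}.$$
The expectations on the right sum over $e$ to at most one. By (2.2), the expectation in the proposition is at most $\mathbb P(\mathcal G^c)+p^{-\delta+O(\varepsilon)}$. □

For Proposition 2.2 we must also count disconnected tuples. The function $\gamma$ is upper semicontinuous and equals $1$ on the one-point pattern. For a pattern $\sigma$ on $k$ points, put
$$\bar\gamma(\sigma)=\max\sum_j\gamma(\sigma|_{I_j}),$$
where the maximum is over partitions $\{I_j\}$ of $\{1,\dots,k\}$ such that $\sigma$ vanishes between different blocks. This function is upper semicontinuous, equals $-\infty$ outside a compact set, and satisfies $\bar\gamma(0)=k$.

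Splitting tuples into components and using finite covers, we get for compact $D$
$$\limsup_n\log_p\#\{u:M_u\in D\}\le\max_D\bar\gamma. \tag{3.4}$$
Define
$$\Phi(z)=\max_\sigma\{\bar\gamma(\sigma)-|z-\sigma|^2/2\}.$$
Since $\Phi(z)+|z|^2/2$ is finite and convex, $\Phi$ is continuous and almost everywhere differentiable. From (3.1), (3.4) and another finite cover,
$$\limsup_n\log_p\mathbb E|V(z,\delta)|\le\max_{|y-z|\le\delta}\Phi(y). \tag{3.5}$$

**Lemma 3.3.** *If $0<t<\theta$, there are patterns $z,\tau$ such that $z$ has distinct coordinates, $\tau_{12}\ne0$, $\Phi$ is differentiable at $z$, and*
$$\Phi(z)=\gamma(\tau)-|z-\tau|^2/2>t,\qquad\nabla\Phi(z)=\tau-z.$$

*Proof:* Take $\sigma$ whose value in (1.3) exceeds $t$. Let $z=(1+\beta)\sigma$, with $\beta$ slightly larger than $(k-\gamma(\sigma)-s(\sigma))_+/(2s(\sigma))$. Then
$$\gamma(\sigma)-|z-\sigma|^2/2>\max\{t,\ k-|z|^2/2\}. \tag{3.6}$$
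Perturb $z$, keeping (3.6), so that its coordinates are distinct and $\Phi$ is differentiable at every restriction $z|_I$ with $|I|\ge2$.

Let $\tau$ attain $\Phi(z)$. By (3.6), $\tau\ne0$. In a partition attaining $\bar\gamma(\tau)$, choose a block $I$ with $\tau|_I\ne0$. Replacing $\tau|_I$ by another pattern on $I$ cannot improve the maximum, so
$$\Phi(z|_I)=\gamma(\tau|_I)-\big|z|_I-\tau|_I\big|^2/2.$$
A connected tuple is determined by its restriction to $I$ up to $O(1)$ choices. Thus (3.4) and upper semicontinuity give $\bar\gamma(\sigma|_I)\ge\gamma(\sigma)$, and (3.6) gives $\Phi(z|_I)>t$.

Restrict $z$ and $\tau$ to $I$, and renumber so that $\tau_{12}\ne0$. The function $y\mapsto\gamma(\tau)-|y-\tau|^2/2$ touches $\Phi$ from below at $z$, which identifies the gradient. □

*Proof of Proposition 2.2.* Take $z,\tau$ from Lemma 3.3. As $h\to0$,
$$\Phi(z^h)+w(z,h)-\Phi(z)=h\tau_{12}+o(h).$$
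Fix a small rational $h$ such that this is negative, $\Phi(z^h)>0$, and $z^h$ has distinct coordinates. Take a small rational $\delta$ and a rational $\bar z$ within $\delta/2$ of $z$. Then $(\bar z,h,\delta)$ is a template, and by continuity
$$0<\max_{|y-\bar z^h|\le3\delta}\Phi(y)<\Phi(z)-w(\bar z,h)-2\delta. \tag{3.7}$$

For any $\zeta>0$, at least $p^{\gamma(\tau)-\zeta}$ connected tuples satisfy $|M_u-\tau|<\zeta$. Since degrees are bounded, a fixed fraction of them can be chosen pairwise disjoint and with no edges between them. Their data are independent.

By (3.1), each of these tuples satisfies $|Z_u-\bar z|\le\delta$ with probability at least $p^{-(|z-\tau|+\zeta)^2/2+o(1)}$. As $\Phi(z)>0$, Chebyshev's inequality shows that, for every $t'<\Phi(z)$, whp $|V(\bar z,\delta)|\ge p^{t'}$. Together with (3.5), (3.7) and Markov's inequality, this proves both claims. □

### 3.3. Proof of Proposition 2.3

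We first show that two posterior samples share few edges, with an extremely small exceptional probability. Write $\operatorname{ov}(\pi,\pi')=|\pi\mathcal E\cap\pi'\mathcal E|$.

**Lemma 3.4.** *Suppose Assumption 1.4 holds and $\theta<1$. For every $\eta>0$ there is $c>0$ such that, whp,*
$$\mu^{\otimes2}(\operatorname{ov}\ge\eta p)\le p^{-cp}.$$

*Proof:* For $F\subset\mathcal E$, let $r(F)$ be the number of edges in a spanning forest of $F$. Then $r(F)\ge|F|/\Delta$. We claim that, for some $c_0>0$ and uniformly in $F$,
$$s(F)\le(1-c_0)r(F)+o(p). \tag{3.8}$$
Assumption 1.4 gives $s(B)\le\frac{1+s_*}2(|B|-1)$ for connected sets above some fixed size. For each of the finitely many smaller sizes $k\ge2$, the set $\{\gamma=1\}$ is compact, and $s<k-1$ on it because $\theta<1$. For small $c_0$ we therefore have $\gamma<1$ on $\{s\ge(1-c_0)(k-1)\}$. By a finite cover, only $o(p)$ connected $k$-sets have their pattern there. Summing over the components of $F$ proves (3.8).

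Fix $\zeta>0$ and let
$$T_\pi=\{\ell(F,\pi)\le s(F)+\zeta p\ \text{ for all }F\subset\mathcal E\}.$$
By (2.1) with a small $\beta$ and a union bound over the $e^{O(p)}$ sets $F$, we have $\mathbb P_\pi(T_\pi^c)\le p^{-c_1p}$ for some $c_1>0$. Also $\mathbb P(\Lambda<p^{-\zeta p})\le p^{-\zeta p}$, since $\Lambda$ is the density of $X$.

Given $X$, the permutation $\pi_*$ has law $\mu$. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mu^{\otimes2}(\operatorname{ov}\ge\eta p)\big]\le p^{-c_1p}+p^{-\zeta p}+\frac{p^{\zeta p}}{p!}\max_{\pi_0}\sum_{\operatorname{ov}(\pi,\pi_0)\ge\eta p}\mathbb E_{\pi_0}\big[\Lambda_\pi\mathbf 1_{\mathcal G\cap T_\pi}\big].$$
For a term of the sum, let $F$ be the set of edges that $\pi$ maps into $\pi_0\mathcal E$. The other edges are mapped to uncorrelated pairs, so Lemma 3.1 gives $\mathbb E_{\pi_0}p^{\ell(\mathcal E\setminus F,\pi)}=p^{o(p)}$. By (3.3), the term is at most $p^{s(F)+\zeta p+o(p)}$.

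A given $F$ arises from at most $p^{p-r(F)}\Delta^p$ permutations, as one sees by placing the vertices along a spanning forest. Since $p!\ge(p/e)^p$, (3.8) bounds the last part of the display by
$$p^{2\zeta p-c_0\eta p/\Delta+o(p)}.$$
Choose $\zeta$ small and apply Markov's inequality. □

For a set $B$ and an injection $u$, define
$$f_{B,u}(X)=\log\sum_{\pi:\ \pi|_B=u}\Lambda_\pi\,p^{-\ell(B,u)},$$
so that $W(B,u)=e^{f_{B,u}}/(p!\Lambda)$. Let $U$ have entries $U_{u(i)u(j)}=M_{ij}$ for $i,j\in B$, and zeros elsewhere. By (3.2), the logarithm of each summand is
$$\frac\varepsilon2\operatorname{tr}\big((K^\pi-U)X'X\big)+\text{constant}. \tag{3.9}$$
Thus $f_{B,u}+C\varepsilon\sum_a|x_a|^2$ is convex, being the logarithm of a sum of exponentials of convex functions. Write $\nabla_J$ for the gradient in the columns indexed by $J$.

**Lemma 3.5.** *There is $C_1$, depending only on $\Delta$, such that for each fixed $\omega>0$ the following holds whp. Let $B$ be any set of $k\ge1$ vertices, let $u,v$ be injections on $B$ with disjoint ranges, and put $J=u(B)\cup v(B)$. If $|\nabla_Jf_{B,u}|^2\le\omega^2kL$, then*
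$$W(B,v)\ge p^{-C_1\omega k}\,W(B,u).$$

*Proof:* Fix $B,u,v$ and condition on $\pi_*=\pi_0$. Let $T$ exchange the columns $u(i)$ and $v(i)$ for all $i\in B$. Then $f_{B,u}(TX)=f_{B,v}(X)$.

Let $\mathbb P_0$ be obtained from $\mathbb P_{\pi_0}$ by replacing the columns in $J$ with independent standard Gaussian columns. Under $\mathbb P_0$, condition on the other columns and apply Lemma 3.2 with $a=C\varepsilon$, $b=\omega\sqrt{kL}$ and $r=\sqrt{AkL}$. For fixed $A$ and large $n$, we have $br+ar^2\le2\sqrt A\,\omega kL$. So with $C_1=2\sqrt A$, the asserted implication fails with $\mathbb P_0$-probability at most $2p^{-Ak/8}$.

Let $R_0$ be the row covariance under $\mathbb P_0$, and put $D=R_0^{-1/2}(R^{\pi_0}-R_0)R_0^{-1/2}$. This matrix has operator norm $O(\varepsilon)$, and $\operatorname{tr}D^2\le Ck\varepsilon^2$. A Gaussian integral gives
$$\mathbb E_0\Big(\frac{d\mathbb P_{\pi_0}}{d\mathbb P_0}\Big)^2=\det(I-D^2)^{-n/2}\le p^{Ck}.$$
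By the Cauchy–Schwarz inequality, the failure probability under $\mathbb P_{\pi_0}$ is at most $p^{-4k}$ once $A$ is large in terms of $\Delta$. There are at most $p^{3k}$ triples $(B,u,v)$, and $\sum_{k\ge1}p^{-k}\to0$. □

*Proof of Proposition 2.3.* Let $\eta\le1/8$. Work on $\mathcal G$ and on the events of Lemmas 3.4 and 3.5, with $\omega$ to be chosen in terms of $\eta$. Let $(B,u)$ be as in the proposition, and put $\nu=\mu(\cdot\mid\pi|_B=u)$. Then
$$\nu^{\otimes2}(\operatorname{ov}\ge\eta p)\le p^4\eta^{-2p}p^{-cp}\le\eta. \tag{3.10}$$
Two samples from $\nu$ share at least $k-1$ edges, since $B$ is connected. Hence $k\le\eta p+1\le p/4$.

By (3.9),
$$\nabla_af_{B,u}=\varepsilon\sum_b(\mathbb E_\nu K^\pi-U)_{ab}\,x_b.$$
Put $H=\mathbb E_\nu M^\pi-U$. Using $X'X=n(I+\varepsilon Z)$, the event $\mathcal G$ and the bounded row sums, we obtain
$$|\nabla_af_{B,u}|^2=L\Big(\sum_bH_{ab}^2+O(\varepsilon)\Big). \tag{3.11}$$

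If $a=u(i)$ with $i\in B$, then
$$H_{ab}=\sum_{j\notin B}M_{ij}\,\nu(\pi(j)=b).$$
Closedness gives $|H_{ab}|\le\Delta^2\eta$, while $\sum_b|H_{ab}|\le\Delta^2$. Thus $\sum_bH_{ab}^2\le C\eta$. For the remaining rows, (3.10) gives
$$\sum_{a\notin u(B)}\sum_bH_{ab}^2\le\mathbb E_{\nu^{\otimes2}}\sum_{a,b}M_{ab}^\pi M_{ab}^{\pi'}\le2\Delta^2\,\mathbb E_{\nu^{\otimes2}}\operatorname{ov}\le C\eta p.$$

Choose $v$ uniformly among the injections on $B$ whose range avoids $u(B)$. There are at least $(p/2)^k$ of them. By (3.11) and the last two bounds, the mean of $|\nabla_Jf_{B,u}|^2$ is at most $C_2\eta kL$, where $C_2$ depends only on $\Delta$.

With $\omega=\sqrt{2C_2\eta}$, at least half of these injections satisfy the hypothesis of Lemma 3.5. Therefore
$$Y_B\ge\tfrac12(p/2)^kp^{-C_1\omega k}\,W(B,u).$$
Choose $\eta$ so that $C_1\omega\le\delta/2$. Then $W(B,u)\le Y_Bp^{-(1-\delta)k}$, which is the assertion. □

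## 4. Applications

*Example 4.1 (Testing and locating).* In the model (1.1) with fixed $m$ and $\lambda\in(0,\infty)$, the statistic $|\sum_ax_a|^2/p$ has the law of $(1+(2m+o(1))\rho_n)\chi_n^2$. Under independence its law is $\chi_n^2$. Since $\sqrt n\rho_n\to\infty$, it gives a consistent test of independence for every $\lambda>0$.

For $0<\lambda<\lambda_m$, Theorem 1.8 shows that no correlated pair can be named when the order of the variables is unknown. In the tridiagonal model, dependence can thus be detected but not located throughout $0<\lambda<2-\sqrt2$.

*Example 4.2 (Correlated groups).* Suppose there are $p^{\alpha+o(1)}$ disjoint groups of a fixed size $b\ge2$, where $0<\alpha\le1$. Let the correlation be $\lambda\varepsilon>0$ within groups and zero elsewhere. Assumption 1.4 holds for every $\lambda$, since connected sets have at most $b$ elements. By (1.3) and Corollary 1.7, the threshold for naming a correlated pair is
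$$\min_{2\le k\le b}\frac{2(\sqrt k-\sqrt\alpha)}{\sqrt{k(k-1)}}.$$
For $\alpha=1$ it equals $2-\sqrt2$ when $b\le3$, and is strictly smaller when $b\ge4$.

*Example 4.3 (The density condition).* Let $M$ be $\lambda$ times the adjacency matrix of a $12$-regular graph whose girth tends to infinity, with $1/3<\lambda^2<(2-\sqrt2)^2$. All limiting connected patterns are trees, so $\theta=\theta_1(\lambda)<0$.

Let $\hat\pi$ maximize $\langle M^\pi,Z\rangle$, and fix a small $\eta>0$. By Lemma 3.1, the value at $\pi_*$ exceeds $6(1-\eta)\lambda^2p$ whp. A permutation with $\operatorname{ov}(\pi,\pi_*)\le\eta p$ reaches this level with probability at most
$$p^{-(3-7\eta)\lambda^2p+o(p)}=o(1/p!).$$
So whp a fraction at least $\eta/6$ of the pairs in $\hat\pi\mathcal E$ are correlated, and (1.4) fails. Here $s(B)\le3\lambda^2|B|$, and $3\lambda^2$ can be arbitrarily close to $1$. Hence the constant $1$ in Assumption 1.4 cannot be increased.
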